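# Repairing Almost Ideal Predictors for Recursively Feasible Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Recursively Feasible Model Predictive Control (PRF-MPC) relies on an ideal obstacle predictor, whose forecasts at different planning steps are conditional laws of one process. We determine how much forecasts must be changed to remove an inconsistency $\delta$, measured over all triples of times in a horizon $T$. For arbitrary time-varying predictors, with $\delta\le1$ and the change both measured by log-likelihood ratios, the worst-case change has exact order $\delta(T/w+\log T)$ when the repaired predictor may read the last $w$ observations. For nondegenerate affine Gaussian predictors, with $\delta$ measured in total variation and $\delta\log T$ small, one observation suffices. An explicit Gauss–Markov repair moves the mean and standard deviation of every linear function of two states by $O(\delta\log T)$ standard deviations, uniformly in the dimension, and this order is optimal. If the true two-time laws are Gaussian and close to the original forecasts, PRF-MPC with the repaired predictor keeps its guarantees after an explicit inflation of its quantiles.

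## 1. Introduction

A vehicle that replans among moving obstacles needs its next optimization problem to have a solution. In chance-constrained Model Predictive Control (MPC), this depends on the obstacle predictor as much as on the planner, because every new forecast moves the constraints.

Several remedies are known. Ren et al. (2024) assume that forecast means move less than the uncertainty shrinks. Stamouli et al. (2024) retain all earlier safe sets. This works for any predictor, but the safety guarantee is not conditional on the current state. Steffen and Cannon (2026) fall back on older multi-step predictions in robust MPC. Sung et al. (2026) propose PRF-MPC, whose margins anticipate forecast revisions. Its analysis requires an *ideal predictor*. They observe that available predictors are not ideal, and leave the effect of approximations open.

We ask whether an almost ideal predictor must be close to an ideal one. Inconsistency can be measured without data, by comparing a direct forecast with one made through an intermediate time. Rovirosa and Schmolze (2026) use such a comparison as a diagnostic. However, a small value does not obviously allow a small repair, since errors may accumulate along the horizon.

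The closest published results we know are sewing lemmas. Broux and Zambotti (2022) approximate almost additive real functions of intervals by additive ones, with an optimal logarithmic loss at the critical exponent. The noncommutative lemma of Feyel et al. (2008) needs defects that are summable over scales. Forecasts compose noncommutatively, and their defect can be equally large at every scale. Boix-Adserà et al. (2021) recover a tree Ising model from perturbed correlations, but they assume that a nearby model exists, which is what we must prove.

We make three contributions.

- For arbitrary predictors, we find the sharp order of the likelihood-ratio cost of repair for every context length (Theorem 1).
- For affine Gaussian predictors with small total variation defect, we construct a memoryless repair with optimal logarithmic loss. No stationarity, mixing or bound on condition numbers is needed (Theorem 2).
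- We extend PRF-MPC to Gaussian predictors that are only approximately correct and consistent (Theorem 3), and give an example where repair reduces the order of the required margins.

*Notation:* TV and KL denote total variation distance and Kullback–Leibler divergence. We write $D_\infty(\mu,\nu)$ for the least $\lambda$ with $e^{-\lambda}\nu\le\mu\le e^\lambda\nu$. Kernels compose from left to right, and $\mu\otimes K$ is the joint law of input and output. For a path law $M$, $M_{s,t}$ is the law of $(O_s,O_t)$. The operator norm is $\|\cdot\|$, sd is standard deviation, and $\Psi$ is the standard Gaussian distribution function. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $T\ge4$.

## 2. Problem Statement

### 2.1 Recursively Feasible Safe Motion Planning

We use the shrinking-horizon setting of Sung et al. (2026). At step $\tau$, the planner optimizes the ego trajectory $x_{\tau+1:T}$ under deterministic dynamics and fixed state and input constraints. The obstacle state $O_t$ is unaffected by the ego vehicle. Collision is avoided if
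$$m_t^\top x_t+r_0\|m_t\|\le m_t^\top O_t, \tag{1}$$
where $r_0$ is the safety distance and the normals $m_t\ne0$ are fixed in advance.

The planner replaces the right side of (1) by a bound $b_{t|\tau}$. If
$$b_{t|\tau}\le b_{t|\tau+1}\qquad(0\le\tau\le t-2), \tag{2}$$
then the safe sets are nested, and the tail of a feasible plan remains feasible.

### 2.2 Ideal and Almost Ideal Predictors

A *predictor* $K$ is a family of Markov kernels $K_{t|\tau}$, $0\le\tau<t\le T$, on a standard Borel space. The law $K_{t|\tau}(o)$ is the forecast of $O_t$ issued when $O_\tau=o$. The initial state $o_0$ is fixed. Let $\pi_0$ be the point mass at $o_0$, and put
$$\pi_t=K_{t|0}(o_0),\qquad \pi_{\tau,t}=\pi_\tau\otimes K_{t|\tau}.$$

Sung et al. require an ideal predictor to be correct (Property 1) and conditionally invariant (Property 2). Integrating out the intermediate state in Property 2 gives the Chapman–Kolmogorov equation $K_{t|s}=K_{r|s}K_{t|r}$. We measure its failure in two ways:
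$$\delta_\infty(K)=\max_{0\le s<r<t\le T}\ \sup_o D_\infty\big(K_{t|s}(o),(K_{r|s}K_{t|r})(o)\big),$$
$$\delta_{\rm TV}(K)=\max_{0\le s<r<t\le T}\ \int \mathrm{TV}\big(K_{t|s}(o),(K_{r|s}K_{t|r})(o)\big)\,\pi_s(do).$$

A *repair with context $w$* is a path law $Q$, started at $o_0$, under which the conditional law of the future depends only on the last $w$ observations. Its conditional laws satisfy Property 2 with that window as the state. They satisfy Property 1 if the obstacle follows $Q$.

Let $D(K,Q)$ be the least $\lambda$ such that, for all $\tau<t$,
$$D_\infty\big(Q(O_t\in\cdot\mid O_{0:\tau}),K_{t|\tau}(O_\tau)\big)\le\lambda\qquad Q\text{-almost surely}.$$
Thus the repair changes every predicted collision probability, however small, by a factor of at most $e^{D(K,Q)}$.

Distinct Gaussian laws are at infinite $D_\infty$ distance, so we treat them separately.

**Assumption 1.** The state space is $\mathbb R^n$, and $K_{t|\tau}(o)=\mathcal N(A_{t|\tau}o+a_{t|\tau},\Sigma_{t|\tau})$ with $\Sigma_{t|\tau}\succ0$.

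We call such a predictor *Gauss–Markov* if it satisfies the Chapman–Kolmogorov equation. All Gaussian laws below are nondegenerate.

For Gaussian laws $G,G'$, let $d(G,G')$ be the least $\theta$ such that every linear function $\ell$ satisfies
$$|\mathbb E_{G'}\ell-\mathbb E_G\ell|\le\theta\,\mathrm{sd}_G\ell,\qquad |\mathrm{sd}_{G'}\ell-\mathrm{sd}_G\ell|\le\theta\,\mathrm{sd}_G\ell.$$
Directly from the definition,
$$1+d(G,G'')\le(1+d(G,G'))(1+d(G',G'')),\qquad 1+d(G',G)\le\frac1{1-d(G,G')}, \tag{3}$$
the latter when $d(G,G')<1$. For predictors, set
$$d(K,K')=\max_{1\le\tau<t\le T}d(\pi_{\tau,t},\pi'_{\tau,t}).$$
This controls the quantities that enter the planner's constraints.

**Lemma 1.** *Let $G,G'$ be Gaussian laws of $(X,Y)$ with $d(G,G')\le\theta\le1/2$. Let $\mu(X),\sigma$ and $\mu'(X),\sigma'$ be the corresponding conditional means and standard deviations of $m^\top Y$ given $X$. Then $|\sigma'-\sigma|\le\theta\sigma$. Under $G'$, the variable $\mu'(X)-\mu(X)$ has mean at most $\theta\sigma$ in absolute value and standard deviation at most $6\theta\sigma$.*

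See Appendix A.1 for the proof.

We also use one known estimate. For $G=\mathcal N(a,\Lambda)$ and $G'=\mathcal N(a',\Lambda')$, put
$$\Delta(G,G')=\max\big\{\|\Lambda^{-1/2}(a'-a)\|,\ \|\Lambda^{-1/2}(\Lambda'-\Lambda)\Lambda^{-1/2}\|_F\big\}\ge d(G,G').$$
In any dimension, $\mathrm{TV}<1/600$ implies $\Delta\le200\,\mathrm{TV}$ (Arbas et al., 2023, Theorem 1.8). The formula for Gaussian KL divergence gives $\mathrm{KL}(G'\|G)\le\Delta^2$ when $\Delta\le1/2$. Together with Pinsker's inequality, these give
$$\mathrm{TV}\asymp\Delta\asymp\sqrt{\mathrm{KL}}\quad\text{whenever one of them is below an absolute constant.} \tag{4}$$

### 2.3 The Rollout Repair and Its Limitation

The obvious repair keeps the one-step kernels and composes them. Consider the scalar predictor $K_{t|\tau}(o)=\mathcal N(o+\delta\sqrt{t-\tau},\,t-\tau)$. Direct and two-stage means differ by less than $\delta$ standard deviations, so $\delta_{\rm TV}(K)\le\delta$. Yet the rollout moves the forecast of $O_T$ by $\delta(\sqrt T-1)$ standard deviations. A good repair must therefore use long-range forecasts to correct short-range ones.

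## 3. Predictor Repair

### 3.1 Arbitrary Predictors

Let $\delta_\infty(K)\le\delta$. For $s<r<t$, choose a jointly measurable density $f_{s,r,t}(o_s,o_t)\in[e^{-\delta},e^\delta]$ of $K_{t|s}(o_s)$ with respect to $(K_{r|s}K_{t|r})(o_s)$.

A *forest* divides $[0,T]$ into consecutive root intervals and splits each recursively into unit intervals. We identify it with its set $\mathcal F$ of splits $(s,r,t)$, and reweight the rollout:
$$Q_{\mathcal F}(do_{1:T})=\prod_{(s,r,t)\in\mathcal F}f_{s,r,t}(o_s,o_t)\ \prod_{j=1}^T K_{j|j-1}(o_{j-1},do_j). \tag{5}$$
This is an analogue of Lévy's midpoint construction of Brownian motion.

**Lemma 2.** *$Q_{\mathcal F}$ is a probability law. If $[s,t]$ is a root interval, then given $O_{0:s}$ the law of the future depends only on $O_s$, and $O_t$ has law $K_{t|s}(O_s)$.*

*Proof.* We show by induction that the factors belonging to a node $[s,t]$ and its descendants form a Markov kernel from $o_s$ to $o_{s+1:t}$ with last marginal $K_{t|s}$. This holds for unit intervals. The two children of a node give the last marginal $K_{r|s}K_{t|r}$, and multiplication by $f_{s,r,t}$ turns it into $K_{t|s}$. Finally, (5) concatenates the root kernels. ∎

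Two different obstructions limit any repair.

**Lemma 3.** *Let $0<\delta\le1$. For each of the following statements, it holds for some predictor on a finite state space with $\delta_\infty(K)\le\delta$.*

*(a) Every repair, of any context, has $D(K,Q)\ge\frac\delta{18}\lfloor\log_4T\rfloor$.*

*(b) For a given $w$, every repair with context $w$ has $D(K,Q)\ge\frac\delta3\lfloor\frac{T-1}{w+1}\rfloor$.*

See Appendix A.2 for the proof. The state spaces grow with $T$.

**Theorem 1.** *Let $1\le w\le T$ and $0<\delta\le1$. Every predictor with $\delta_\infty(K)\le\delta$ has a repair with context $w$ such that*
$$D(K,Q)\le2\delta\big(\lceil T/w\rceil+4\lceil\log_2w\rceil\big).$$
*Over all such predictors and state spaces, the worst-case distance to the best repair with context $w$ is $\Theta(\delta(T/w+\log T))$.*

*Proof.* Take $\lceil T/w\rceil$ roots of length at most $w$, each split in a balanced way to depth at most $L=\lceil\log_2w\rceil$. Let $Q=Q_{\mathcal F}$. Its conditional laws depend only on the observations since the latest root endpoint, so it has context $w$.

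Fix $\tau<t$. Delete the at most $2L$ splits whose intervals contain $\tau$ or $t$ in their interior. Now $[\tau,t]$ is a union of at most $\lceil T/w\rceil+2L$ roots. Join these into one root, and call the new forest $\mathcal F'$. By (5),
$$\Big|\log\frac{dQ}{dQ_{\mathcal F'}}\Big|\le\lambda:=\delta\big(\lceil T/w\rceil+4L\big).$$
By Bayes' rule, conditional probabilities under the two laws differ by a factor of at most $e^{2\lambda}$. By Lemma 2, the law of $O_t$ given $O_{0:\tau}$ under $Q_{\mathcal F'}$ is $K_{t|\tau}(O_\tau)$. This proves the upper bound.

The larger of the two bounds in Lemma 3 is at least an absolute constant times $\delta(T/w+\log T)$. ∎

In general, therefore, a logarithmic loss requires a context of order at least $T/\log T$.

### 3.2 Gaussian Predictors

PRF-MPC needs a Gauss–Markov repair, whereas reweighting by endpoints destroys the Markov property. We restore that property after each reweighting. The resulting error is small in a metric in which errors on adjacent intervals combine by a maximum.

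The correlation matrix of a Gaussian pair $(X,Y)$ is
$$R=\mathrm{Cov}(Y)^{-1/2}\,\mathrm{Cov}(Y,X)\,\mathrm{Cov}(X)^{-1/2}.$$
It lies in the ball $\mathcal B$ of complex $n\times n$ matrices of norm less than one. The map
$$\Phi_R(Z)=(I-RR^*)^{-1/2}(Z-R)(I-R^*Z)^{-1}(I-R^*R)^{1/2}$$
is a biholomorphism of $\mathcal B$ sending $R$ to $0$ (Harris, 1974). Consequently, $\rho(R,R')=\|\Phi_R(R')\|$ is the hyperbolic tangent of the Carathéodory distance, and is itself a metric.

**Lemma 4.** $\rho(R_2R_1,R_2'R_1')\le\max\{\rho(R_1,R_1'),\rho(R_2,R_2')\}$.

*Proof.* Let $e$ be the maximum, and assume $e>0$. The function $g_i(z)=\Phi_{R_i}^{-1}\big(z\,\Phi_{R_i}(R_i')/e\big)$ maps the unit disc into $\mathcal B$, with $g_i(0)=R_i$ and $g_i(e)=R_i'$. Hence $\Phi_{R_2R_1}(g_2(z)g_1(z))$ is holomorphic, has norm less than one, and vanishes at $0$. By the Schwarz lemma, its norm at $z=e$ is at most $e$. ∎

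For Gaussian pair laws with the same two marginals, $\rho$ denotes the distance between their correlation matrices. A Gauss–Markov law $M$ on $[s,t]$ *fits* a pair law $\pi$ *with error $e$* if $M_{s,t}$ and $\pi$ have the same marginals and $\rho(\pi,M_{s,t})\le e$.

The next lemma is the main step. Its constants depend on neither the dimension nor the length of the interval.

**Lemma 5.** *There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Suppose $M$ fits $\pi$ with error $e\le1/5$.*

*(a) $d(\pi,M_{s,t})\le3e$.*

*(b) If $\pi'$ is Gaussian and $\mathrm{TV}(\pi,\pi')\le\delta\le c_1$, then some Gauss–Markov $M'$ fits $\pi'$ with error $e+C_1\delta$ and satisfies $\mathrm{TV}(M,M')\le C_1\delta$ on the whole path space.*

See Appendix A.3 for the proof. It alternates endpoint reweighting with Markov projection, as in iterative Markovian fitting (Peluchetti, 2023; Shi et al., 2023). Here the target is shifted so that the inherited error $e$ is carried along and never has to be corrected.

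For laws on adjacent intervals, $M_1\otimes M_2$ runs $M_1$ and then continues with the transitions of $M_2$.

**Lemma 6.** *Let Assumption 1 hold and $\delta=\delta_{\rm TV}(K)\le c_1$. Suppose $1\le s<r<t$, and $M_1,M_2$ fit $\pi_{s,r},\pi_{r,t}$ with error $e\le1/5-C_1\delta$. Then there is a law $M_1\star M_2$ that fits $\pi_{s,t}$ with error $e+2C_1\delta$, and*
$$\mathrm{TV}(M_1\star M_2,M_1\otimes M_2)\le3C_1\delta.$$

*Proof.* The last marginal of $M_1$ is $\nu=\pi_sK_{r|s}$. The triple $(0,s,r)$ gives $\mathrm{TV}(\nu,\pi_r)\le\delta$. Use Lemma 5(b) to change $M_2$ into a law $M_2'$ that fits $\nu\otimes K_{t|r}$.

Correlation matrices multiply along a Gauss–Markov chain. By Lemma 4, $M_1\otimes M_2'$ therefore fits $\pi_s\otimes(K_{r|s}K_{t|r})$ with error $e+C_1\delta$. Apply Lemma 5(b) again, with target $\pi_{s,t}$, to obtain $M_1\star M_2$.

Each correction costs $C_1\delta$ in total variation. Starting $M_2$ from $\nu$ instead of $\pi_r$ costs at most $\delta$ more. ∎

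The lower bound adapts the $h\log h$ example for the critical sewing lemma (Broux and Zambotti, 2022, Section 3.2).

**Lemma 7.** *Let $n=1$, $o_0=0$ and $K_{t|\tau}(o)=\mathcal N(o,v(t-\tau))$, where $v$ is nondecreasing and $v(1)=1$. With $h=\lfloor T/2\rfloor$, every Gauss–Markov predictor $\widetilde K$ satisfies*
$$d(K,\widetilde K)\ge\min\Big\{\frac12,\ \frac1{30}\log\frac{v(h)}h\Big\}.$$

See Appendix A.4 for the proof.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. If $K$ satisfies Assumption 1 and $\delta=\delta_{\rm TV}(K)\le c/\log T$, then some Gauss–Markov predictor $\widetilde K$ satisfies*
$$d(K,\widetilde K)\le C\delta\log T.$$
*It can be computed from $O(T)$ of the kernels in $O(n^3T\log T)$ arithmetic operations.*

*Conversely, for every $\delta>0$ there is a scalar $K$ satisfying Assumption 1, with $\delta_{\rm TV}(K)\le\delta$, such that every Gauss–Markov $\widetilde K$ has*
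$$d(K,\widetilde K)\ge\min\big\{\tfrac12,\tfrac2{15}\delta\log\lfloor T/2\rfloor\big\}.$$

*Proof.* Let $L=\lceil\log_2T\rceil$. Start from the laws $\pi_{j,j+1}$, $1\le j<T$, which fit themselves with error zero. Merge them with $\star$ along a balanced binary tree to obtain $M$. Let $\widetilde K$ consist of the marginals (for $\tau=0$) and the transitions of $M$.

Every tree used below has depth at most $3L$. All fitting errors are thus at most $6C_1L\delta$, and Lemma 6 applies throughout if $c$ is small.

Suppose $N$ is obtained by merging adjacent laws $N_1,\dots,N_k$, each fitting its pair law, with any bracketing. We claim that
$$\mathrm{TV}(N,N_1\otimes\cdots\otimes N_k)\le4C_1(k-1)\delta. \tag{6}$$
Use induction on $k$. Replacing the last $\star$ by $\otimes$ costs $3C_1\delta$. Next replace the right factor by its concatenation. Both have the same initial law $\pi_r$, and they are now started from a law within $\delta$ of $\pi_r$. This step therefore costs the inductive bound plus $\delta$. Finally, replacing the left factor costs its inductive bound. Summing proves (6).

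Fix $1\le\tau<t\le T$. Undo the merges whose intervals contain $\tau$ or $t$ in their interior. At most $2L+1$ pieces remain. Merge these into $M^-$, $M^0$ and $M^+$ on $[1,\tau]$, $[\tau,t]$ and $[t,T]$, omitting trivial intervals.

By (6), both $M$ and $(M^-\star M^0)\star M^+$ are within $8C_1L\delta$ of the concatenation of the pieces. One more use of (6) gives
$$\mathrm{TV}(M,M^-\otimes M^0\otimes M^+)\le4C_1(4L+2)\delta. \tag{7}$$
The last marginal of $M^-$ is within $\delta$ of $\pi_\tau$, so $\mathrm{TV}(M_{\tau,t},M^0_{\tau,t})=O(L\delta)$. Lemma 5(a) gives $d(\pi_{\tau,t},M^0_{\tau,t})=O(L\delta)$. The upper bound now follows from (3) and (4).

The construction of $M$ uses only the kernels $K_{t|0}$ and those of the tree nodes. A correction on an interval of length $h$ takes $O(n^3h)$ operations (Appendix A.3), which gives the operation count.

For the converse, take $v(h)=h^{1+4\delta}$ in Lemma 7. The ratio $(v(a)+v(b))/v(a+b)$ lies in $[2^{-4\delta},1]$. Pinsker's inequality gives
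$$\mathrm{TV}\big(\mathcal N(0,e^{-x}),\mathcal N(0,1)\big)\le x/\sqrt8\qquad(x\ge0). \tag{8}$$
Since $4\log2<\sqrt8$, we have $\delta_{\rm TV}(K)\le\delta$. ∎

*Remark 1.* Gaussian mixture predictors typically have $\delta_\infty=\infty$ and violate Assumption 1. For any predictor, however, some path law $Q$ satisfies
$$\mathbb E_Q\,\mathrm{TV}\big(Q(O_t\in\cdot\mid O_{0:\tau}),K_{t|\tau}(O_\tau)\big)=O(\delta_{\rm TV}(K)\log T)\qquad(\tau<t).$$
To see this, treat the pieces as kernels from their first state. Define $M_1\star M_2$ by drawing $O_t$ from $K_{t|s}$, and the interior from the conditional law of $M_1\otimes M_2$ given the endpoints. Every piece then has exactly the prescribed endpoint kernel, and each merge costs at most $\delta_{\rm TV}$, so (6) and (7) hold. Under the second law in (7), $O_t$ given $O_{0:\tau}$ has law $K_{t|\tau}(O_\tau)$, and conditioning at most doubles the mean TV error. The case $\tau=0$ follows from the case $\tau=1$ and the triple $(0,1,t)$. We do not know whether the logarithm is necessary in this statement.

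## 4. Recursively Feasible Planning

The repair restores Property 2 exactly. We replace Property 1 by an accuracy requirement on the original predictor.

**Assumption 2.** Under the true law, each pair $(O_\tau,O_t)$, $1\le\tau<t\le T$, has a Gaussian law $P_{\tau,t}$ with $d(\pi_{\tau,t},P_{\tau,t})\le\eta$.

The true process need not be Markov. Let $\widetilde K$ be the repair of Theorem 2, and suppose $\theta_0=d(K,\widetilde K)<1$. By (3),
$$d(\widetilde\pi_{\tau,t},P_{\tau,t})\le\theta:=\frac{\eta+\theta_0}{1-\theta_0}.$$

Let $\mu_{t|\tau}$ and $\sigma_{t|\tau}$ be the mean and standard deviation of $m_t^\top O_t$ under $\widetilde K_{t|\tau}(O_\tau)$. For $\tau\le t-2$, put $\varsigma_{t|\tau}=(\sigma_{t|\tau}^2-\sigma_{t|\tau+1}^2)^{1/2}$. Given tolerances $\epsilon,\gamma\in(0,1)$, define
$$\Gamma_\epsilon=\Psi^{-1}(1-\epsilon/T),\qquad \Gamma_\gamma=\Psi^{-1}(1-\gamma/T^2),$$
$$\Gamma'=(1+\theta)\Gamma_\epsilon+\theta(1+6\Gamma_\gamma),\qquad \Gamma''=(1+\theta)\Gamma_\gamma+\theta.$$
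We use the margins of Sung et al. with these inflated quantiles:
$$c^t_\tau=\max\{\Gamma''\varsigma_{t|\tau}-\Gamma'(\sigma_{t|\tau}-\sigma_{t|\tau+1}),0\},\qquad b_{t|\tau}=\mu_{t|\tau}-\Gamma'\sigma_{t|\tau}-\sum_{i=\tau}^{t-2}c_i^t. \tag{9}$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\delta_{\rm TV}(K)\le c/\log T$, $\theta_0<1$ and $\theta\le1/2$. Then $\theta=O(\eta+\delta_{\rm TV}(K)\log T)$. If the MPC problem with bounds (9) is feasible at $\tau=0$, then with true probability at least $1-\gamma$:*

*(i) it is feasible at every planning step;*

*(ii) for every $\tau$, the plan made at step $\tau$, held fixed, satisfies (1) for all $t>\tau$ with probability at least $1-\epsilon$ under the true law of $O_{\tau+1:T}$ given $O_\tau$.*

*Proof.* The condition $\theta\le1/2$ forces $\theta_0\le1/3$, so the estimate of $\theta$ follows from Theorem 2.

The revision $\mu_{t|\tau+1}-\mu_{t|\tau}$ is affine in $(O_\tau,O_{\tau+1})$. Under the repaired law it has mean zero and standard deviation $\varsigma_{t|\tau}$. Under the true law it is Gaussian, with mean at least $-\theta\varsigma_{t|\tau}$ and standard deviation at most $(1+\theta)\varsigma_{t|\tau}$. By (9),
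$$b_{t|\tau+1}-b_{t|\tau}\ge\mu_{t|\tau+1}-\mu_{t|\tau}+\Gamma''\varsigma_{t|\tau}.$$
Each of the $T(T-1)/2$ inequalities (2) thus fails with probability at most $\gamma/T^2$.

Let $\mu^*,\sigma^*$ be the true conditional mean and standard deviation of $m_t^\top O_t$ given $O_\tau$. By Lemma 1, or by the definition of $d$ if $\tau=0$, we have $\sigma^*\le(1+\theta)\sigma_{t|\tau}$. Also, except with probability $\gamma/T^2$,
$$\mu^*\ge\mu_{t|\tau}-\theta(1+6\Gamma_\gamma)\sigma_{t|\tau}.$$
In that case $b_{t|\tau}\le\mu^*-\Gamma_\epsilon\sigma^*$. There are $T(T+1)/2$ such pairs $(\tau,t)$.

Outside these $T^2$ exceptional events, (2) gives (i). Each planned position then violates (1) with conditional probability at most $\epsilon/T$, and a union bound gives (ii). ∎

## 5. Case Study

### 5.1 Setting

After centering and scaling, one coordinate of the lane-change obstacle of Sung et al. is a random walk with standard Gaussian increments and $o_0=0$. We study it analytically, with $m_t=1$, fixed $\epsilon,\gamma<1/2$, and constants that may depend on $\epsilon$ and $\gamma$.

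Let $K_{t|0}=\mathcal N(0,t)$. For $\tau\ge1$, give the predictor a small alternating gain error:
$$K_{t|\tau}(o)=\mathcal N\Big(o+(-1)^\tau\alpha\,o\sqrt{(t-\tau)/\tau},\ t-\tau\Big).$$
Each $\pi_{\tau,t}$ has KL divergence $\alpha^2/2$ from the true pair law. By (4), $\eta=O(\alpha)$ for small $\alpha$. Replacing the three kernels of a triple by the true ones gives $\delta_{\rm TV}(K)\le3\alpha/2$.

### 5.2 Results

*Without repair:* Consider any bounds $b_{T|\tau}=\mu_{T|\tau}-\kappa_\tau$ that use the means of $K$ and deterministic offsets with $\kappa_{T-1}\ge0$. The revision $\mu_{T|\tau}-\mu_{T|\tau+1}$ is a centered Gaussian variable. For $1\le\tau\le T-2$, its conditional mean given $O_\tau$ already has standard deviation at least $\alpha\sqrt{T-\tau}$. Hence (2) can hold with probability $1-\gamma$ only if
$$\kappa_1\ge\sum_{\tau=1}^{T-2}(\kappa_\tau-\kappa_{\tau+1})\ge\Psi^{-1}(1-\gamma)\,\alpha\sum_{h=2}^{T-1}\sqrt h=\Omega(\alpha T^{3/2}).$$

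*With repair:* Take $\alpha=c'/\log T$ with $c'$ small, so that Theorem 3 applies. Since $\sum_{\tau\ge1}\varsigma_{T|\tau}^2\le\sigma_{T|1}^2=O(T)$, the Cauchy–Schwarz inequality bounds the corresponding offset in (9) by
$$(\Gamma'+\Gamma''\sqrt T)\,\sigma_{T|1}=O(T\sqrt{\log T}).$$
Repair thus reduces the margin needed for nested safe sets by a factor of order at least $\sqrt T/(\log T)^{3/2}$.

*Consistency at consecutive steps only:* It is not enough to check the triples $(s,s+1,t)$. Take $v(h)=he^{\delta(h-1)}$ in Lemma 7. Jensen's inequality gives $(v(1)+v(h-1))/v(h)\in[e^{-2\delta},1]$. By (8), those triples have defect at most $\delta$. Nevertheless, every Gauss–Markov predictor is at distance at least $\min\{1/2,\ \delta(\lfloor T/2\rfloor-1)/30\}$.

## 6. Conclusion

We have determined the cost of making an almost consistent predictor exactly consistent in two settings. In likelihood ratio, arbitrary predictors cost $\Theta(\delta(T/w+\log T))$ in the worst case with context $w$. In the half-space distance $d$, affine Gaussian predictors with total variation defect $\delta\le c/\log T$ cost $\Theta(\delta\log T)$ in the worst case without memory. The Gaussian repair extends PRF-MPC beyond ideal predictors.

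We have not optimized the constants or run simulations, and the gain in the case study is asymptotic. The sharp total variation cost for non-Gaussian predictors is not settled here.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The first claim follows from $\sigma=\min_u\mathrm{sd}_G(m^\top Y-u^\top X)$ and the same formula for $G'$.

Put $W=m^\top Y-\mu(X)$ and $U=\mu'(X)-\mu(X)=\mathbb E_{G'}[W\mid X]$. Under $G$, $W$ is centered and independent of $X$. Thus $|\mathbb E_{G'}U|=|\mathbb E_{G'}W|\le\theta\sigma$.

The form $\mathrm{Cov}_{G'}-\mathrm{Cov}_G$ has norm at most $2\theta+\theta^2\le3\theta$ relative to $\mathrm{Cov}_G$. Therefore
$$\mathrm{Var}_{G'}U=\mathrm{Cov}_{G'}(W,U)-\mathrm{Cov}_G(W,U)\le3\theta\sigma\,\mathrm{sd}_GU\le6\theta\sigma\,\mathrm{sd}_{G'}U.\qquad∎$$

### A.2 Proof of Lemma 3

In both examples the kernels act independently on the coordinates. We may assume $D(K,Q)<\infty$, so transitions excluded by $K$ have $Q$-probability zero.

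**(a)** Let $L=\lfloor\log_4T\rfloor$ and $\alpha=\delta/3$, and take the state space $\{\pm1\}^L$. For $1\le l\le L$, divide the times $1,2,\dots$ into consecutive *$l$-cells* of length $4^l$. Time $0$ lies in no cell. Put
$$u_l(t)=\big((t-1)\bmod4^l\big)/4^l.$$
The kernel $K_{t|\tau}$ copies coordinate $l$ if $\tau$ and $t$ share an $l$-cell. Otherwise it draws the value $z=\pm1$ with probability $(1+\alpha u_l(t)z)/2$.

For a triple $s<r<t$, the direct and two-stage laws of coordinate $l$ can differ only when $r$ and $t$ share an $l$-cell that excludes $s$. Their log-ratio is then at most $2\alpha(t-r)/4^l$ in absolute value, and $4^l>t-r$. Summing over $l$ gives $\delta_\infty(K)\le8\alpha/3\le\delta$.

Under $Q$, the coordinates $l,\dots,L$ are constant on each $l$-cell. Start from the first $L$-cell and descend through the levels as follows. In the current $l$-cell, let $q$ be the $Q$-probability that coordinate $l$ is $+1$, given the values already chosen for the higher coordinates.

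- If $q\ge(1+\alpha/2)/2$, choose $z_l=+1$ and move to the first quarter of the cell, where $u_l<1/4$.
- Otherwise choose $z_l=-1$ and move to the last quarter, where $u_l\ge3/4$.

In either case, the conditional $Q$-probability of $z_l$ is at least $1+\alpha/5$ times $(1+\alpha u_l(t)z_l)/2$, for all $t$ in the chosen quarter. We end at one time $t$ and one state $z$ with
$$Q(O_t=z)\ge(1+\alpha/5)^L\,\pi_t(z).$$
Hence $D(K,Q)\ge L\alpha/6=L\delta/18$.

**(b)** Let $N=\lfloor(T-1)/(w+1)\rfloor$, which we may assume positive, and $\alpha=1-e^{-\delta}$. Take the state space $\{-1,0,1\}^N$. Assign to coordinate $j$ the gap
$$I_j=\{(j-1)(w+1)+2,\dots,j(w+1)\},$$
which consists of $w$ consecutive times. The kernel $K_{t|\tau}(o)$ sets coordinate $j$ by the first applicable rule:

- to $0$, if $t\in I_j$;
- to a uniform sign, if $\tau=0$ or $\tau\in I_j$;
- to $z=\pm1$ with probability $(1+\alpha o_jz)/2$, if $I_j$ lies strictly between $\tau$ and $t$;
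- to $o_j$, otherwise.

For a triple $s<r<t$, the direct and two-stage laws of coordinate $j$ can differ only if $r\in I_j$. Their ratio then lies in $[1-\alpha,1+\alpha]$. The gaps are disjoint, so $\delta_\infty(K)\le\delta$.

Under $Q$, coordinate $j$ equals a sign $X_j$ from time $1$ until its gap, and a sign $Y_j$ after it. All values of $(X,Y)$ have positive probability. At the end of $I_j$, the last $w$ observations are functions of $(Y_{<j},X_{>j})$. Since $Q$ has context $w$,
$$Q(Y=y\mid X=x)=\prod_{j=1}^Nq_j(y_j\mid y_{<j},x_{>j})$$
for some conditional probabilities $q_j$.

Set $y=x$ and average the logarithm over uniform $x$. Because $q_j(+1\mid\cdot)\,q_j(-1\mid\cdot)\le1/4$, the average is at most $-N\log2$. So some $x$ has $Q(Y=x\mid X=x)\le2^{-N}$. The kernel $K_{T|1}(x)$ gives $x$ probability $2^{-N}(1+\alpha)^N$. Hence
$$D(K,Q)\ge N\log(2-e^{-\delta})\ge N\delta/3.\qquad∎$$

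### A.3 Proof of Lemma 5

*Step 1: a formula for $\rho$.* Let $\pi=\mathcal N(a,\Lambda)$ and $\hat\pi=\mathcal N(a,\hat\Lambda)$ be laws of $(X,Y)$ with the same marginals. Put
$$J=\Lambda^{-1},\qquad B=\hat\Lambda_{21}-\Lambda_{21},\qquad \|Z\|_J=\|J_{22}^{1/2}ZJ_{11}^{1/2}\|.$$
We claim that
$$\rho(\pi,\hat\pi)=\|H\|_J,\qquad H=B(I+J_{12}B)^{-1}. \tag{A.1}$$
The right side is invariant under separate invertible linear changes of $X$ and $Y$, so we may whiten both. Then
$$J_{11}=(I-R^\top R)^{-1},\quad J_{22}=(I-RR^\top)^{-1},\quad J_{12}=-J_{11}R^\top,\quad B=\hat R-R.$$
Thus $I+J_{12}B=J_{11}(I-R^\top\hat R)$ is invertible, and $J_{22}^{1/2}HJ_{11}^{1/2}=\Phi_R(\hat R)$. This proves (A.1).

Write $\beta=\|B\|_J$ and $\rho=\rho(\pi,\hat\pi)$. Since $B-H=HJ_{12}B$ and $\|J_{11}^{-1/2}J_{12}J_{22}^{-1/2}\|\le1$,
$$|\beta-\rho|\le\beta\rho. \tag{A.2}$$
The matrices $J_{11}^{-1}$ and $J_{22}^{-1}$ are the conditional covariances under $\pi$. Therefore
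$$|q^\top Bp|\le\beta\,\mathrm{sd}(p^\top X\mid Y)\,\mathrm{sd}(q^\top Y\mid X)\le\beta\,\mathrm{Var}(p^\top X+q^\top Y),$$
which gives
$$(1-2\beta)\Lambda\preceq\hat\Lambda\preceq(1+2\beta)\Lambda. \tag{A.3}$$
Take $\hat\pi=M_{s,t}$. By (A.2), $\beta\le e/(1-e)\le1/4$. Now (A.3) proves part (a), and also gives $\hat\Lambda\succeq\Lambda/2$.

*Step 2: carrying the error along.* Write $\pi'=\mathcal N(a',\Lambda')$, and define
$$\pi^*=\mathcal N(a',\ \Lambda'+\hat\Lambda-\Lambda).$$
Since $\hat\Lambda\succeq\Lambda/2$, (4) gives $\Delta(\hat\pi,\pi^*)\le2\Delta(\pi,\pi')=O(\delta)$. In particular, $\pi^*$ is a nondegenerate Gaussian law if $c_1$ is small. It has the marginals of $\pi'$, and its cross-covariance differs from that of $\pi'$ by the same matrix $B$.

Let $J'=(\Lambda')^{-1}$ and $H'=B(I+J'_{12}B)^{-1}$. By (4), $-\kappa J\preceq J'-J\preceq\kappa J$ with $\kappa=O(\delta)$. Hence
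$$\|J_{11}^{-1/2}(J'_{12}-J_{12})J_{22}^{-1/2}\|\le\kappa,\qquad \|\cdot\|_{J'}\le(1+\kappa)\|\cdot\|_J.$$
The identity $H'-H=H'(J_{12}-J'_{12})H$ gives $\|H'\|_J\le e/(1-\kappa e)$. By (A.1),
$$\rho(\pi',\pi^*)\le\frac{(1+\kappa)e}{1-\kappa e}=e+O(\delta). \tag{A.4}$$

*Step 3: restoring the Markov property.* Define a Gaussian path law $Q$ by drawing the endpoints from $\pi^*$, and the interior from its conditional law under $M$. Then
$$\mathrm{KL}(Q\|M)=\mathrm{KL}(\pi^*\|\hat\pi)=O(\delta^2).$$
Let $M'$ be the Gauss–Markov law with the same consecutive pair laws as $Q$. The function $\log(dM'/dM)$ is a sum of functions of consecutive pairs, so it has the same mean under $Q$ and $M'$. This gives the standard identity
$$\mathrm{KL}(Q\|M)=\mathrm{KL}(Q\|M')+\mathrm{KL}(M'\|M).$$
By (4), both $\mathrm{TV}(M,M')$ and $\Delta(M',Q)$ are $O(\delta)$.

Computing $M'$ requires the regressions of consecutive pairs on the endpoints. One forward and one backward pass supply these in $O(n^3(t-s))$ operations.

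*Step 4: the effect on the endpoints.* Center and whiten each state, and call the results $X_s,\dots,X_t$. This is the same transformation under $Q$ and $M'$. Put $R_j=\mathbb E[X_jX_{j-1}^\top]$ and $R_{i,j}=R_j\cdots R_{i+1}$, with $R_{j,j}=I$. Define the forward and backward residuals
$$\xi_j=X_j-R_jX_{j-1},\qquad \zeta_i=X_i-R_{i+1}^\top X_{i+1}.$$
Telescoping gives, for $s\le k\le t$,
$$X_t=R_{s,t}X_s+\sum_{j=s+1}^tR_{j,t}\xi_j,\qquad X_s=R_{s,k}^\top X_k+\sum_{i=s}^{k-1}R_{s,i}^\top\zeta_i. \tag{A.5}$$
Use the second identity with $k=j-1$, together with $\mathbb E_Q[\xi_jX_{j-1}^\top]=0$. The endpoint cross-covariances of $Q$ and $M'$ then differ by
$$B^*=\sum_{s\le i\le j-2,\ j\le t}R_{j,t}\,\mathbb E_Q[\xi_j\zeta_i^\top]\,R_{s,i}.$$

Fix vectors $p,q$, and put $U_j=q^\top R_{j,t}\xi_j$ and $V_i=\zeta_i^\top R_{s,i}p$. Under $M'$, the $U_j$ are mutually orthogonal. So are the $V_i$, because the reversed chain is also Markov. Moreover, $\mathbb E_{M'}[U_jV_i]=0$ for $i\le j-2$. Thus
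$$q^\top B^*p=\sum_{i\le j-2}F(U_j,V_i),\qquad F=\mathrm{Cov}_Q-\mathrm{Cov}_{M'}.$$
The form $F$ has Hilbert–Schmidt norm at most $\Delta(M',Q)$ in the inner product $\mathrm{Cov}_{M'}$. The Bessel and Cauchy–Schwarz inequalities give
$$|q^\top B^*p|\le\Delta(M',Q)\Big(\sum_{j=s+1}^t\mathbb E_{M'}U_j^2\Big)^{1/2}\Big(\sum_{i=s}^{t-1}\mathbb E_{M'}V_i^2\Big)^{1/2}.$$
By (A.5), the two sums equal $\mathrm{Var}_{M'}(q^\top X_t\mid X_s)$ and $\mathrm{Var}_{M'}(p^\top X_s\mid X_t)$.

The quantity $\beta$ of Step 1, for the pair $(M'_{s,t},\pi^*)$, is therefore at most $\Delta(M',Q)=O(\delta)$. By (A.2), $\rho(M'_{s,t},\pi^*)=O(\delta)$. The triangle inequality and (A.4) complete part (b). ∎

### A.4 Proof of Lemma 7

Suppose $\theta=d(K,\widetilde K)\le1/2$. Let $A_{\tau,t}$ and $S_{\tau,t}$ be the gain and variance of $\widetilde K_{t|\tau}$, with $A_{t,t}=1$. Under $\widetilde K$, $\mathrm{sd}(O_\tau)\ge\sqrt{v(\tau)}/2$. Lemma 1 therefore gives
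$$(1-\theta)^2\le\frac{S_{\tau,t}}{v(t-\tau)}\le(1+\theta)^2,\qquad |A_{\tau,t}-1|\le12\theta\sqrt{\frac{v(t-\tau)}{v(\tau)}}.$$
For $h\le j\le2h$, it follows that $|A_{j,2h}|\le1+12\theta$. The Chapman–Kolmogorov equation now yields
$$(1-\theta)^2v(h)\le S_{h,2h}=\sum_{j=h+1}^{2h}A_{j,2h}^2S_{j-1,j}\le h(1+12\theta)^2(1+\theta)^2.$$
Take logarithms and use $-\log(1-\theta)\le2\theta$ to obtain $\log(v(h)/h)\le30\theta$. ∎
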